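# Asymptotically Maximin Tests for Factor-Augmented Regressions with Many Breaks in the Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much power a test of the predictive content of $r$ latent factors can guarantee when their loadings break up to $d$ times. The factors are stationary ($\tau=0$) or mildly integrated ($0<\tau<1$), and $d$ diverges but is polynomially smaller than $T^{1-\tau}$. If the factors reduce the mean squared forecast error by a fraction $\lambda\sqrt d/T$, the asymptotic maximin power at level $a$ is $\Phi(\lambda\sqrt\kappa-z_a)$. For stationary factors, $\kappa=1/(6r)$ with unknown break dates and $\kappa=1/(2r)$ with known dates. For $r\ge2$ mildly integrated, approximately Gaussian factors and separated breaks, $\kappa=(r+1)/(2r(r-1))$, whether or not the dates are known. The bounds are proved in a Gaussian design, for tests that may use the whole panel. They are attained by out-of-sample encompassing tests based on cross-section averages, with standard normal critical values. These tests require homoskedastic martingale difference errors, mixing and moment conditions, and average loadings of rank $r$ at each date. For a single mildly integrated factor in the Gaussian design, the order $\sqrt d$ is replaced by $(1+dT^{-\tau/2}\sqrt{\log T})^{1/2}$.

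**JEL Classification:** C12; C38; C53.

**Keywords:** Forecasting; factor-augmented regression; cross-section averages; structural breaks; maximin tests.

## 1 Introduction

A diffusion-index forecast summarizes a large panel by a few latent factors and adds them to a small benchmark regression (Stock and Watson, 2002). When the panel comes in blocks, the factors can be estimated by the cross-section averages (CAs) of the blocks (Pesaran, 2006; Karabiyik and Westerlund, 2021). Such panels span decades, and their loadings are not stable (Breitung and Eickmeier, 2011). A forecaster therefore needs a test of predictive content that stays valid under breaks and loses as little power as possible.

Morico and Stauskas (2025) address validity. They combine $m$ averages with the asymptotically normal statistics of Pitarakis (2023, 2025), and allow for redundant averages, mildly integrated predictors and breaks at unknown dates. In the earlier CA-based tests of Stauskas and Westerlund (2022), a break had to fall in the initial estimation sample. Two restrictions remain. The rank condition in their Proposition 1 requires $m\ge(d+1)r$, so only a few breaks are covered. Their local alternatives also correspond to a gain in mean squared error (MSE) of order $T^{-1/2}$, whereas a gain of order $T^{-1}$ is detectable with stable loadings. It is left open how much of this loss is unavoidable.

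In this article, we answer that question, including the constant. We let $d$ diverge and require only that the average loadings have rank $r$ at each date. For an MSE gain of $\lambda\sqrt d/T$, the best power that can be guaranteed under the assumptions of Section 2.2 tends to $\Phi(\lambda\sqrt\kappa-z_a)$, with $\kappa$ as follows.

| Factors | Break dates | $\kappa$ |
|---|---|---|
| Stationary | Unknown | $\kappa_1=1/(6r)$ |
| Stationary | Known | $\kappa_2=1/(2r)$ |
| Mildly integrated, $r\ge2$ | Known or unknown, separated | $\kappa_3=(r+1)/(2r(r-1))$ |

The loss arises because a break can rotate the loadings, which changes the coefficient on the estimated factors. With serially independent Gaussian factors, the panel shows no trace of such a rotation. A persistent factor, however, hardly moves between two consecutive dates. Its values on the two sides of a break then reveal the rotation along one of the $r$ directions. We use this information by splicing the averages across breaks, and we prove that in the worst case nothing more can be extracted. When $r=1$, one direction is enough, and even the order of the detection boundary changes.

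The rotational part of a break is studied by Han and Inoue (2015) and Koo, Wong and Zhong (2023). Bates et al. (2013) give conditions under which principal components survive instability, and Djogbenou (2026) selects forecasting windows under it. For observed regressors, Rossi (2005) and Elliott and Müller (2006) derive tests with optimal weighted average power against unstable coefficients of order $T^{-1/2}$. Kernel statistics for time-varying coefficients appear in Chen and Hong (2012).

The order $\sqrt d$ is that of a chi-square problem with $d$ degrees of freedom. Our search for exact constants follows the minimax testing literature (Ermakov, 1990; Ingster and Suslina, 2003), and our lower bounds use the second-moment device behind small subgraph conditioning (Robinson and Wormald, 1992; Janson, 1995). To our knowledge, the power bounds for this problem, the spliced statistic and the one-factor boundary are new.

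Section 2 gives the model, the statistics and the assumptions. Section 3 presents the results, Section 4 concludes, and the Appendix contains the proofs. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_p$ for the $L^p$ norm. Also, $x_+=\max(x,0)$, $\Phi$ is the standard normal distribution function, and $z_a=\Phi^{-1}(1-a)$. The positive constants $c$ and $C$ may change from line to line.

## 2 Econometric Setup

For $t=1,\dots,T$ and $i=1,\dots,N$, let
$$y_{t+1}=\theta'w_t+\alpha'f_t+u_{t+1},\qquad x_{i,t}=\Lambda_{i,t}'f_t+e_{i,t}.$$
Here $w_t$ is observed, $f_t\in\mathbb R^r$ is latent, and $x_{i,t}\in\mathbb R^m$ holds one series from each of $m\ge r$ blocks. These dimensions are fixed. The null hypothesis is $\alpha=0$. The CAs are
$$\widehat f_t=N^{-1}\sum_i x_{i,t}=\overline\Lambda_t'f_t+\overline e_t,$$
and $t$ is a *break date* if $\overline\Lambda_t\ne\overline\Lambda_{t-1}$.

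Mildly integrated variables are of order $T^{\tau/2}$ (Magdalinos and Phillips, 2009). We divide the panel and the persistent predictors by $T^{\tau/2}$, so that $z_t=(w_t',f_t')'$ has a bounded second moment matrix $\Sigma$. Our statistics do not depend on this scaling. Put
$$\Pi=\Sigma_{fw}\Sigma_{ww}^{-1},\qquad \Sigma_{f.w}=\Sigma_{ff}-\Pi\Sigma_{wf},\qquad g_t=\Sigma_{f.w}^{-1/2}(f_t-\Pi w_t).$$
Then $y_{t+1}=\theta_*'w_t+\gamma'g_t+u_{t+1}$, where $\theta_*=\theta+\Pi'\alpha$ and $\gamma=\Sigma_{f.w}^{1/2}\alpha$. With $\sigma^2=\mathbb Eu_t^2$, we measure the signal by
$$\mathcal E_T=T\|\gamma\|^2/\sigma^2 .$$
Thus $\mathcal E_T/T$ is the population MSE gain from the factors, relative to $\sigma^2$.

### 2.1 Test Statistics

Let $d$ be an upper bound on the number of breaks, and set
$$\nu=\min(N,d),\qquad L=\lceil\log\nu\rceil,\qquad M=\lceil\log L\rceil,\qquad K=dL .$$
The first $k_0=\lceil T/M\rceil$ dates form the initial sample. They are followed by consecutive *cells* $I_0,\dots,I_K$ of length $n=\lfloor(T-k_0)/(K+1)\rfloor$.

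In cell $k$, regress $\widehat f_t$ on $w_t$. Let $\widehat\Pi_k$ be the coefficient matrix and $\widehat\Omega_k$ the second moment matrix of the residuals. Let $\widehat\Omega_k^{-1/2}$ act as the inverse square root on eigenvalues above $\|\widehat\Omega_k\|/L$, and as zero on the others. Define
$$W_k(w,x)=\widehat\Omega_k^{-1/2}(x-\widehat\Pi_kw),\qquad \widehat g_t=W_{k-1}(w_t,\widehat f_t)\quad(t\in I_k).$$
As a safeguard, $\widehat g_t$ is set to zero for the rest of the cell once the running sum of $\|\widehat g_t\|^2$ would exceed $2mn$.

Let $\widetilde\theta_k$ be the least squares estimate of the benchmark from all dates before $I_k$. The cell scores are
$$\xi_k=n^{-1/2}\sum_{t\in I_k}\widehat g_t\,(y_{t+1}-\widetilde\theta_k'w_t),\qquad k=1,\dots,K .$$
Our three statistics have the form
$$s_j=\frac{\sum_kY_k}{(\sum_kY_k^2)^{1/2}},\qquad Y_k=\sum_l\xi_k'R_{kl}\xi_l,$$
and the tests reject when $s_j>z_a$. Throughout, pairs $(k,l)$ range over $1\le l<k\le K$ with $7\le k-l\le ML$. The numerator sums the products of benchmark forecast errors and a real-time forecast adjustment. It is therefore an encompassing statistic in the sense of Clark and McCracken (2001) and Clark and West (2007). The three statistics differ only in their weights.

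**Triangular weights.** For $s_1$, let $R_{kl}=(1-2(k-l)/L)_+I_m$. This window has a length of about $T/(2d)$ periods.

**Known dates.** For $s_2$, we are given $d$ dates that include all breaks. Let $R_{kl}=I_m$ if none of them lies in $(\max I_l,\max I_k]$, and $R_{kl}=0$ otherwise.

**Spliced weights.** For $s_3$, let $t_k$ maximize $\|\widehat f_t-\widehat f_{t-1}\|$ over $t\in I_k$, and put
$$\widehat g_k^-=W_{k-1}(w_{t_k},\widehat f_{t_k-1}),\qquad \widehat g_k^+=W_{k+1}(w_{t_k},\widehat f_{t_k}).$$
With $\psi(x)=\min\{1,(2+L^{-1/2}\log x)_+\}$ and $0/0=0$, define
$$\psi_k=\psi\left(\frac{\|\widehat f_{t_k}-\widehat f_{t_k-1}\|}{(n^{-1}\sum_{t\in I_k}\|\widehat f_t\|^2)^{1/2}}\right),\qquad \Gamma_k=(1-\psi_k)I_m+\psi_k\frac{\widehat g_k^+\widehat g_k^{-\prime}}{\|\widehat g_k^+\|\,\|\widehat g_k^-\|}.$$
Then $R_{kl}=\Gamma_{k-4}\Gamma_{k-5}\cdots\Gamma_{l+3}$. Past scores pass unchanged through a cell without a jump. At a large jump, only their component along the current factor value is carried over.

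### 2.2 Assumptions

The data may form a triangular array. The constants $\tau\in[0,1)$, $\sigma>0$, $c_0\in(0,1/2]$, $C_0\ge1$ and $C_p$ are fixed.

**Assumption 1.** The variables $z_t$, $\overline e_t$ and $u_t$ are adapted to a filtration $\mathcal F_t$, with $\mathbb E(u_{t+1}|\mathcal F_t)=0$, $\mathbb E(u_{t+1}^2|\mathcal F_t)=\sigma^2$ and $\mathbb E(|u_{t+1}|^p|\mathcal F_t)\le C_p$ for every $p$.

**Assumption 2.**

- (a) $\mathbb Ez_tz_t'=\Sigma$ for all $t$, with eigenvalues in $[c_0,C_0]$.
- (b) For every $p$, the $L^p$ norms of $z_t$, $T^{\tau/2}(f_t-f_{t-1})$ and $(NT^\tau)^{1/2}\overline e_t$ are at most $C_p$.
- (c) The strong mixing coefficient of $(z_t,\overline e_t,u_{t+1})$ at lag $h$ is at most $T^{C_0}\exp(-c_0h/T^\tau)$.

**Assumption 3.** The matrices $\overline\Lambda_t$ are nonrandom, their $r$ singular values lie in $[c_0,C_0]$, and there are at most $d$ break dates. As $T\to\infty$, we have $N\to\infty$, $d\to\infty$ and $d\le T^{1-\tau-c_0}$.

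**Assumption 4** (for $s_3$ only)**.** We have $\tau>0$, and break dates are at least $c_0T/d$ apart. The laws of $f_t$ and $g_t$ are within Wasserstein-1 distance $C_0T^{-c_0}$ of $\mathcal N(0,\Sigma_{ff})$ and $\mathcal N(0,I_r)$, respectively.

The moment and mixing conditions are stronger than those of Morico and Stauskas (2025). In return, $\overline e_t$ may be serially correlated when $\tau>0$, and it need not be independent of the other variables. The errors $u_t$ may be correlated with the innovations of $z_t$, and $w_t$ may be less persistent than $f_t$. There is no restriction on $N/T$. The bound on $d$ says that the average regime is longer than the memory $T^\tau$ of the factors.

Our lower bounds use the **Gaussian design**, in which $w_t=1$ and $f_t$ is the stationary solution of
$$f_t=\rho f_{t-1}+\sqrt{1-\rho^2}\,\epsilon_t,\qquad \rho=1-T^{-\tau}.$$
All coordinates of $u_t$, $\epsilon_t$ and $T^{\tau/2}e_{i,t}$ are independent standard normal variables. This design satisfies Assumptions 1 and 2 and the distributional part of Assumption 4, and it has $\mathcal E_T=T\|\alpha\|^2$.

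## 3 Main Results

Let $O_k=B(B'B)^{-1/2}$, where $B=\overline\Lambda_t'\Sigma_{f.w}^{1/2}$ at $t=\max I_k$. This $m\times r$ matrix has orthonormal columns, and away from breaks $\widehat g_t$ estimates $O_kg_t$. With $\mu=\sqrt n\,\gamma/\sigma$, define
$$V=\sum_{k,l}\mathbb E\|O_k'R_{kl}O_l\|_F^2,\qquad \mathcal M=\sum_{k,l}\mu'\,\mathbb E(O_k'R_{kl}O_l)\,\mu .$$
We set $\kappa_3=\infty$ when $r=1$. The next three results hold along every sequence of data generating processes that satisfies Assumptions 1–3 and, for $j=3$, Assumption 4. They are therefore uniform over the admissible loadings.

**Lemma 1.** *For the weights of $s_j$ and large $T$, we have $V\ge cKL$ and $\mathcal M\ge c\|\mu\|^2KL$. If $\mu\ne0$, then*
$$\liminf\frac{\mathcal M}{\|\mu\|^2\sqrt{KLV}}\ge\sqrt{\kappa_j}.$$

**Lemma 2.** *Let $\mathcal R=\sqrt{KL}+\|\mu\|^2KL$. There are variables $Z_T\to_d\mathcal N(0,1)$ such that*
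$$s_j=\frac{\sqrt V Z_T+\mathcal M+o_p(\mathcal R)}{\sqrt V(1+o_p(1))+o_p(\mathcal R)} .$$

**Theorem 1.** *Suppose that Assumptions 1–3 hold, together with Assumption 4 if $j=3$.*

*(a) If $\alpha=0$, then $s_j\to_d\mathcal N(0,1)$.*

*(b) If $\mathcal E_T/\sqrt d\to\lambda\in(0,\infty]$, then $\liminf\mathbb P(s_j>x)\ge\Phi(\lambda\sqrt{\kappa_j}-x)$ for every $x$.*

These guarantees cannot be improved. We say that a test has *asymptotic level $a$* if the supremum of its null rejection probability over the admissible loadings has upper limit at most $a$. Its *worst-case power* is the infimum of its power over the same loadings.

**Theorem 2.** *Consider the Gaussian design under Assumption 3, with $\mathcal E_T/\sqrt d\to\lambda\in(0,\infty)$. For every test of asymptotic level $a$ based on $y$ and the whole panel, the upper limit of the worst-case power is at most $\Phi(\lambda\sqrt\kappa-z_a)$, where:*

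*(a) $\kappa=\kappa_1$ if $\tau=0$;*

*(b) $\kappa=\kappa_2$ if $\tau=0$ and the breaks are confined to $d$ known, equally spaced dates;*

*(c) $\kappa=\kappa_3$ if $\tau>0$ and $r\ge2$, even if the breaks are confined to $d$ known, equally spaced dates.*

Theorems 1 and 2 establish the table in the Introduction. They have three consequences.

First, in unscaled units the detection boundary is $\|\alpha\|\asymp d^{1/4}T^{-(1+\tau)/2}$, unless $r=1$ and $\tau>0$. The statistic $s_1$ attains this order without any spacing condition. The local alternatives of Morico and Stauskas (2025) have $\mathcal E_T\asymp\sqrt T$. Against them, the power of our tests tends to one for every $d$ allowed by Assumption 3.

Second, the constants depend on $r$ and not on $m$, although the statistics do not use $r$. Redundant averages therefore cost nothing at the boundary. Nor can principal components, or any other use of the individual series, improve the guarantee.

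Third, under stationarity, not knowing the dates costs exactly as much as tripling the number of breaks. Mild integration is worth more than knowing the dates, since $\kappa_3/\kappa_2=(r+1)/(r-1)$. This ratio is infinite at $r=1$, where the boundary has a different order.

**Theorem 3.** *Consider the Gaussian design with $r=1$ and $\tau>0$, under Assumption 3. Let $d_*=1+dT^{-\tau/2}\sqrt{\log T}$.*

*(a) If $\mathcal E_T/\sqrt{d_*}\to\infty$, there is a test of exact level $a$ whose worst-case power tends to one.*

*(b) If $\mathcal E_T/\sqrt{d_*}\to0$, the worst-case power of every test of asymptotic level $a$ has upper limit at most $a$. This holds even if the breaks are separated as in Assumption 4.*

Within Assumption 3, a single persistent factor thus absorbs up to $T^{\tau/2}/\sqrt{\log T}$ breaks with no loss in the order of detectable signals. The test in part (a) is an in-sample $F$ test, and it uses $\tau$.

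**Remark 1 (Few breaks).** Since $d$ is only an upper bound, a fixed number of breaks is covered. For any sequence $\mathcal E_T\to\infty$, the test based on $s_1$ is then consistent if $d$ satisfies Assumption 3 and $d=o(\mathcal E_T^2)$.

**Remark 2 (The worst case).** The least favorable breaks are orthogonal transformations of the loadings. Prior restrictions that exclude them, such as a set of series known to be stable, may allow more power.

## 4 Conclusion

We have found the asymptotic maximin power of tests of factor predictability under many breaks in the loadings, under the assumptions of Section 2.2. A triangular window attains it for stationary factors. Splicing attains it for two or more mildly integrated factors with separated breaks. Both tests use cross-section averages and normal critical values, and neither needs more averages as the number of breaks grows.

The results are asymptotic and need an upper bound on the number of breaks. The sequences $L$ and $M$ were chosen to keep the proofs short. We report no simulations and make no claim about finite-sample performance.

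## Appendix

### A.1 Auxiliary Results

The statistics are invariant to the scale of $y$, so we set $\sigma=1$. Note that $Kn/T\to1$, that $\nu\le\min(K,T)$, and that every power of $L$ is $o(\nu^c)$. Call a random matrix *small* if each of its $L^p$ norms is $O(\nu^{-c})$ for some $c=c(p)>0$, uniformly in its indices.

Davydov's inequality bounds $|\mathrm{Cov}(X,Y)|$ by $8\|X\|_4\|Y\|_4$ times the square root of the mixing coefficient (Hall and Heyde, 1980, Corollary A.2). Since $n\ge cT^{\tau+c_0}/\log T$, the coefficient at lag $n$ is $O(T^{-p})$ for every $p$. Hence expectations *factor across a gap of one cell*, up to errors smaller than any power of $T$. All sums below have polynomially many terms, so we omit these errors.

Call cell $k$ *good* if cells $k-8,\dots,k+8$ contain no break. At most $17d$ cells are not good. With sums over $t\in I_k$, define
$$\varepsilon_k=n^{-1/2}\sum\widehat g_tu_{t+1},\quad A_k=n^{-1}\sum\widehat g_tg_t',\quad B_k=n^{-1}\sum\widehat g_tw_t',\quad C_k=n^{-1}\sum\widehat g_t\widehat g_t'.$$
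These depend only on cells $k-1$ and $k$. The matrix $R_{kl}$ depends only on cells $l+2,\dots,k-3$, and $\|R_{kl}\|\le1$.

**Lemma A.1.** *Under Assumptions 1–3:*

*(a) $\varepsilon_k$, $A_k$, $B_k$ and $C_k$ have bounded moments of every order.*

*(b) Suppose that the average loadings equal $\overline\Lambda$ throughout $I_k$. Outside an event of probability $O(\nu^{-c})$, the linear map $W_k$ is within $O(\nu^{-c})$ of a bounded nonrandom map that sends $(w_t,\overline\Lambda'f_t)$ to $O_kg_t$.*

*(c) If cell $k$ is good, then $A_k-O_k$, $B_k$ and $C_k-O_kO_k'$ are small.*

**Proof.** The safeguard gives $\sum_{t\in I_k}\|\widehat g_t\|^2\le2mn$. Part (a) follows from the Cauchy–Schwarz inequality and, for $\varepsilon_k$, from Rosenthal's martingale inequality and Assumption 1.

By Assumption 2,
$$\mathbb E\Big\|n^{-1}\sum z_tz_t'-\Sigma\Big\|^2\le CT^\tau(\log T)/n,\qquad \mathbb E\,n^{-1}\sum\|\overline e_t\|^2\le C/N.$$
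Put $B=\overline\Lambda'\Sigma_{f.w}^{1/2}$. By Markov's inequality, $\widehat\Pi_k-\overline\Lambda'\Pi$ and $\widehat\Omega_k-BB'$ are $O(\nu^{-c})$ outside an event of probability $O(\nu^{-c})$. The nonzero eigenvalues of $BB'$ are bounded away from zero and infinity, and $\nu^{-c}=o(1/L)$. The threshold therefore retains exactly $r$ eigenvalues. So $\widehat\Omega_k^{-1/2}$ is within $O(\nu^{-c})$ of the square root of the pseudoinverse of $BB'$. That square root maps $B$ to $O_k$, which proves (b).

For a good cell, apply (b) to cell $k-1$. Outside an event of probability $O(\nu^{-c})$, the safeguard is inactive and the three matrices in (c) are $O(\nu^{-c})$. Part (a) and Hölder's inequality control the exceptional event. ∎

**Lemma A.2.** *Suppose that Assumptions 1–4 hold. If $I_k$ contains no break, then $\mathbb P(\Gamma_k\ne I_m)=O(\nu^{-c})$. If it contains a break $D$ of size $\Delta=\|\overline\Lambda_D-\overline\Lambda_{D-1}\|$, then*
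$$\mathbb E\|\Gamma_kO_{k-1}-O_{k+1}Q\|\le CL^{-1/3},\qquad Q=(1-\psi(\Delta))I_r+\psi(\Delta)P,\qquad P=\frac{g_Dg_D'}{\|g_D\|^2}.$$
*Moreover, $\mathbb EP=I_r/r+O(1/L)$.*

**Proof.** Outside an event of probability $O(\nu^{-c})$, all $\|f_t-f_{t-1}\|$ and $\|\overline e_t\|$ are at most $T^{-\tau/4}$, and the denominator in $\psi_k$ lies in $[c,C]$. Note that $T^{-\tau/4}=o(e^{-3\sqrt L}/L)$. Without a break, the argument of $\psi$ is then below $e^{-2\sqrt L}$, so $\Gamma_k=I_m$.

Now let $D\in I_k$ be a break. By Assumption 4, it is the only one in cells $k-1,k,k+1$. We have $\|O_{k+1}-O_{k-1}\|\le C\Delta$, and $\psi(\Delta)=1$ for $\Delta\ge e^{-\sqrt L}$. Therefore
$$(1-\psi(\Delta))\,\|O_{k+1}-O_{k-1}\|\le Ce^{-\sqrt L}.\tag{A.1}$$
By the Gaussian approximation in Assumption 4, outside an event of probability $O(1/L)$,
$$\Delta/L\le\|(\overline\Lambda_D-\overline\Lambda_{D-1})'f_D\|\le L\Delta,\qquad \|g_D\|\ge1/L.$$

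If $\Delta\le e^{-3\sqrt L}$, this gives $\psi_k=0=\psi(\Delta)$, and (A.1) proves the claim.

Otherwise it gives $t_k=D$ and $|\psi_k-\psi(\Delta)|\le C(\log L)/\sqrt L$. By Lemma A.1(b), $\widehat g_k^\pm=O_{k\pm1}g_D+O(\nu^{-c})$ outside an event of probability $O(\nu^{-c})$. Hence the rank-one matrix in $\Gamma_k$ maps $O_{k-1}$ to $O_{k+1}P+O(L\nu^{-c})$. Combining this with (A.1) proves the claim, since all the matrices are bounded.

Finally, $x\mapsto xx'/\|x\|^2$ is bounded, is $CL$-Lipschitz on $\|x\|\ge1/L$, and has mean $I_r/r$ under $\mathcal N(0,I_r)$. This gives the last statement. ∎

**Lemma A.3.** *Let $\mathbb P_0$ and $\mathbb P_1$ be sequences of laws with likelihood ratio $\mathcal L$, and let $\delta>0$. Suppose that:*

*(i) a statistic $s$ satisfies $s\to_d\mathcal N(0,1)$ under $\mathbb P_0$, and $\liminf\mathbb P_1(s>x)\ge\Phi(\delta-x)$ for all $x$;*

*(ii) $\limsup\mathbb E_0(\mathcal L^21_G)\le e^{\delta^2}$ for events $G$ with $\mathbb P_1(G)\to1$.*

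*Then every test $\phi$ with $\limsup\mathbb E_0\phi\le a$ has $\limsup\mathbb E_1\phi\le\Phi(\delta-z_a)$.*

**Proof.** Let $\chi(x)=e^{\delta x-\delta^2/2}$, $\chi_A=\min(\chi,A)$ and $Z\sim\mathcal N(0,1)$. The function $\chi_A$ is bounded, continuous and nondecreasing. Expanding the square and using (i) and (ii),
$$\limsup\mathbb E_0(\mathcal L1_G-\chi_A(s))^2\le e^{\delta^2}-2\mathbb E\chi_A(Z+\delta)+\mathbb E\chi_A(Z)^2=\|\chi(Z)-\chi_A(Z)\|_2^2 .$$
Also, $\phi\chi_A\le\chi(z_a)\phi+(\chi_A-\chi(z_a))_+$. Hence
$$\limsup\mathbb E_1\phi\le a\chi(z_a)+\mathbb E(\chi(Z)-\chi(z_a))_++\|\chi(Z)-\chi_A(Z)\|_2 .$$
The first two terms sum to $\Phi(\delta-z_a)$. Let $A\to\infty$. ∎

### A.2 Proofs of the Main Results

#### A.2.1 Proof of Lemma 1

Let $d_{kl}$ count the breaks in $(\max I_l,\max I_k]$. There are $K-h$ pairs at lag $h=k-l$, and their counts satisfy
$$\sum_ld_{l+h,l}\le hd=Kh/L.\tag{A.2}$$

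*Triangular weights.* Put $\omega_h=(1-2h/L)_+$, so that $\sum_h\omega_h^2=L/6+O(1)$. The number $\mu'O_k'O_l\mu$ equals $\|\mu\|^2$ if $d_{kl}=0$, and it is always at least $-\|\mu\|^2$. By (A.2),
$$\mathcal M\ge\|\mu\|^2\sum_h\omega_h(K-h-2Kh/L)=(1+o(1))\|\mu\|^2KL/6 .$$
Also $\|O_k'O_l\|_F^2\le r$, with equality if $d_{kl}=0$. At each lag $h\le L/2$, at least $K/2-h$ pairs have $d_{kl}=0$. Hence $cKL\le V\le(1+o(1))rKL/6$, and the claim follows.

*Known dates.* Let $S$ count the pairs with $R_{kl}=I_m$. Then $\mathcal M=\|\mu\|^2S$ and $V=rS$. Applying (A.2) to the given dates yields $S\ge(1/2-o(1))KL$, as required.

*Spliced weights.* Only $O(dML)=o(KL)$ pairs involve a cell that is not good. For any other pair, the $d_{kl}\le CM$ intervening breaks lie in cells $l+3,\dots,k-4$. Lemma A.2 and a telescoping sum give
$$\mathbb E\Big\|O_k'R_{kl}O_l-\prod_iQ_i\Big\|\le CML^{-1/3},$$
where the time-ordered product runs over these breaks. Writing $x_i=1-\psi(\Delta_i)$, we have $\mathbb EQ_i=\pi_iI_r+O(1/L)$ and $\mathbb EQ_i'Q_i=\pi_i^*I_r+O(1/L)$, where
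$$\frac1r\le\pi_i^*=x_i^2+\frac{1-x_i^2}r\le\pi_i=x_i+\frac{1-x_i}r\le1 .$$
The breaks are more than one cell apart, so we can integrate out the $Q_i$ one at a time, starting with the latest. Summed over all pairs, the errors are $O(KL\cdot M^2L^{-1/3})=o(KL)$. With $S=\sum_{k,l}\prod_i\pi_i$, we obtain
$$\mathcal M=\|\mu\|^2(S+o(KL)),\qquad V=r\sum_{k,l}\prod_i\pi_i^*+o(KL)\le rS+o(KL).$$

Both products are at least $r^{-d_{kl}}$. Let $\varphi$ interpolate the sequence $1,r^{-1},r^{-2},\dots$ linearly on $[0,\infty)$. It is convex and nonincreasing, so Jensen's inequality and (A.2) give
$$\sum_lr^{-d_{l+h,l}}\ge(K-h)\,\varphi\Big(\frac{Kh}{L(K-h)}\Big).$$
Sum over $h\le ML$, and use $M\to\infty$ and $ML=o(K)$:
$$\liminf\frac1{KL}\sum_{k,l}r^{-d_{kl}}\ge\int_0^\infty\varphi(x)\,dx=\frac{r+1}{2(r-1)}=r\kappa_3 .$$
All three assertions follow, including the case $r=1$. ∎

#### A.2.2 Proof of Lemma 2

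Write $\xi_k=\varepsilon_k+A_k\mu+\delta_k$, where $\delta_k=-\sqrt nB_k(\widetilde\theta_k-\theta_*)$. Since $\mathcal R\ge\|\mu\|(KL)^{3/4}$, for every fixed $C$ we have
$$(\|\mu\|+\|\mu\|^2)\sqrt KL^C+M^{3/2}\sqrt K+K^{1/4}L^C=o(\mathcal R).\tag{A.3}$$

*Step 1: the noise.* The variables $Y_k^0=\sum_l\varepsilon_k'R_{kl}\varepsilon_l$ are martingale differences. By Assumption 1,
$$\mathbb E(Y_k^0)^2=\sum_{l,l'}\mathbb E(\varepsilon_l'R_{kl}'C_kR_{kl'}\varepsilon_{l'}).$$
If $l'\ge l+3$, then $\varepsilon_l$ is separated from all other factors by a cell and has mean zero, so the term vanishes. The same argument gives
$$\mathbb E\Big\|\sum_lR_{kl}\varepsilon_l\Big\|^2\le CML.\tag{A.4}$$

Summed over $k$, the remaining terms in which $k$ or $l$ is not good contribute $O(dML)=O(KM)$. Now let both be good, with $l<l'\le l+2$. For spliced weights, $R_{kl}-R_{kl'}$ is small by Lemma A.2, so we may replace $R_{kl}$ by $R_{kl'}$. For the other weights no replacement is needed. The expectation then contains the factor $\mathbb E\varepsilon_{l'}\varepsilon_l'=0$.

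For $l=l'$, we use $\mathbb E\varepsilon_l\varepsilon_l'=\mathbb EC_l$ and Lemma A.1(c). The term equals $\mathbb E\|O_k'R_{kl}O_l\|_F^2+O(\nu^{-c})$. By Lemma 1,
$$\sum_k\mathbb E(Y_k^0)^2=V+O(KM)=(1+o(1))V.$$

Each $Y_k^0$ depends on at most $ML+2$ consecutive cells, and its $L^p$ norms are $O(ML)$. Thus $\mathrm{Var}\sum_k(Y_k^0)^2\le CK(ML)^5$. It follows that $V^{-1}\sum_k(Y_k^0)^2\to_p1$. The fourth moment bound also gives $V^{-1}\mathbb E\max_k(Y_k^0)^2\to0$. For martingale differences, these two conditions imply $Z_T=V^{-1/2}\sum_kY_k^0\to_d\mathcal N(0,1)$ (McLeish, 1974).

*Step 2: the signal.* By Lemma A.1, the sum $\sum_{k,l}\mu'A_k'R_{kl}A_l\mu$ has mean $\mathcal M+O(\|\mu\|^2KM)$. The sum $\sum_{k,l}\varepsilon_k'R_{kl}A_l\mu$ has mean zero by the martingale property. The mean of $\sum_{k,l}\mu'A_k'R_{kl}\varepsilon_l$ vanishes because of the gap after cell $l$.

By the range of dependence, these three sums have standard deviations $O((\|\mu\|+\|\mu\|^2)\sqrt K(ML)^{3/2})$. The same bound holds in probability for the Euclidean norm of their contribution to $(Y_1,\dots,Y_K)$. By (A.3), all these errors are $o_p(\mathcal R)$.

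*Step 3: estimation of the benchmark.* With probability tending to one, the smallest eigenvalue of $\sum_{t\le k_0}w_tw_t'$ is at least $cT/M$. On this event,
$$\|\widetilde\theta_k-\theta_*\|\le\frac{CM}T\|X_k\|,\qquad X_k=\sum_{t<\min I_k}w_t(u_{t+1}+g_t'\gamma).$$
The martingale part of $X_k$ has $L^4$ norm $O(\sqrt T)$. The matrices $w_tg_t'$ are centered. In the fourth moment of their sum, an ordered quadruple of dates contributes only if its first two dates are within $n$ of each other, and so are its last two. There are $O(T^2n^2)$ such quadruples. Hence $\|X_k\|_4\le C\sqrt T(1+\|\mu\|)$. Lemma A.1 gives $\sum_k\|B_k\|_4^2=O(d)$. For the stacked vector $\delta=(\delta_k)$, we conclude that
$$\|\delta\|=O_p\big((1+\|\mu\|)M/\sqrt L\big).$$

Let $x=(\varepsilon_k+A_k\mu)_k$, and let $R$ be the block matrix of weights, so that $\|R\|\le ML$. For fixed $l$, the sum $\sum_kR_{kl}'\varepsilon_k$ is a martingale. Together with (A.4), this gives
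$$\|Rx\|+\|R'x\|=O_p(\sqrt{KML}+\|\mu\|ML\sqrt K).$$
Also $\max_k\|x_k\|=O_p((1+\|\mu\|)K^{1/4})$. Adding $\delta$ to $x$ changes the numerator and the denominator of $s_j$ by at most
$$\|\delta\|\big(\|Rx\|+\|R'x\|+ML\max_k\|x_k\|+ML\|\delta\|\big).$$
This is $o_p(\mathcal R)$ by (A.3). ∎

#### A.2.3 Proof of Theorem 1

We have $\|\mu\|^2\sqrt{KL}=(1+o(1))\mathcal E_T/\sqrt d$. If this is bounded, then $\mathcal R=O(\sqrt V)$, and Lemma 2 gives
$$s_j=(Z_T+\mathcal M/\sqrt V)(1+o_p(1))+o_p(1).$$
Lemma 1 now yields (a), and (b) for finite $\lambda$. If $\lambda=\infty$, Lemma 1 gives $\mathcal M\ge c\mathcal R$ and $\mathcal M/\sqrt V\to\infty$. Hence $s_j\to_p\infty$. ∎

#### A.2.4 Proof of Theorem 2

Set $\theta=0$ and $\Lambda_{i,t}'=\Lambda'U_t$, where $\Lambda$ is fixed with orthonormal rows and $U_t$ is orthogonal. We draw $(U_t)$ from a prior, independently of $(f,u,e)$, and use the same prior under both hypotheses. The worst-case power is at most the prior average of the power, up to the prior probability of inadmissible loadings. That probability will tend to zero.

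Since Theorem 1 is uniform over loadings, condition (i) of Lemma A.3 holds for the mixtures, with $s=s_j$ and $\delta=\lambda\sqrt{\kappa_j}$. It remains to verify (ii). We use the following identity. If a random mean $b$ is added to a standard normal vector, the likelihood ratio has second moment $\mathbb E\exp(b'\widetilde b)$, where $\widetilde b$ is an independent copy of $b$.

*Part (a).* Divide the sample into $J=\lceil d^{3/4}\rceil$ nearly equal stretches, and put $H=\lceil(1+d^{-1/5})T/(2d)\rceil$. Independently in each stretch, draw a Haar orthogonal matrix, a uniformly shifted grid of spacing $H$, and a fair sign for each grid interval. Let $U_t$ be the matrix times the current sign.

The number of breaks is stochastically at most $J$ plus a binomial variable with $\lceil T/H\rceil+J$ trials and success probability $1/2$. Since $T/(2H)\le d-d^{4/5}/2$, it is at most $d$ with probability tending to one.

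The vectors $\zeta_t=U_tf_t$ are i.i.d. $\mathcal N(0,I_r)$ and independent of $(U_t)$. Reveal them to the statistician. The panel then adds no information, and $y_{t+1}=\beta_t'\zeta_t+u_{t+1}$ with $\beta_t=U_t\alpha$. By independence and symmetry,
$$\mathbb E_0\mathcal L^2=\prod_{\text{stretches}}\mathbb E\cosh X,\qquad X=\sum_{t\in\text{stretch}}\beta_t'\zeta_t\zeta_t'\widetilde\beta_t .$$
We have $|X|\le\|\alpha\|^2\sum\|\zeta_t\|^2$ and $\mathcal E_T/J\to0$. Hence $\mathbb E\cosh X\le1+\frac12\mathbb EX^2+C(\mathcal E_T/J)^4$. Within a stretch,
$$\mathbb EX^2=\sum_{t,t'}\|\mathbb E\beta_t\beta_{t'}'\|_F^2+O(\|\alpha\|^4T/J),\qquad \mathbb E\beta_t\beta_{t'}'=\frac{\|\alpha\|^2}r\Big(1-\frac{|t-t'|}H\Big)_+I_r .$$
Therefore
$$\log\mathbb E_0\mathcal L^2\le\frac{T\|\alpha\|^4}{2r}\Big(\frac{2H}3+O(1)\Big)+\frac{C\mathcal E_T^4}{J^3}\to\frac{\lambda^2}{6r}.$$

*Part (b).* Use the $d+1$ regimes as stretches, with one Haar matrix in each and no grid. Now $\mathbb E\beta_t\beta_{t'}'=\|\alpha\|^2I_r/r$ within a stretch. The same calculation gives $\limsup\log\mathbb E_0\mathcal L^2\le\lambda^2/(2r)$.

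*Part (c).* Number the regimes $i=0,\dots,d$, and let regime $i\ge1$ start at $D_i$. The prior uses independent Haar matrices in the regimes. We realize it inside a more informative experiment.

Let $(\zeta_t)$ have the law of $(f_t)$, and put $\omega_i=\zeta_{D_i-1}/\|\zeta_{D_i-1}\|$ and $P_i=\omega_i\omega_i'$. Given $\zeta$, draw $S_0,\dots,S_d$ independently. The matrix $S_0$ is Haar on the orthogonal group, and $S_i$ is Haar on the subgroup that fixes $\omega_i$. In regime $i$, set $f_t=S_0\cdots S_i\zeta_t$. Since $S_i$ fixes $\zeta_{D_i-1}$, this process obeys the autoregression with predictably rotated innovations. It therefore has the required law.

Draw further independent Haar matrices $U_i^*$, and let $U_t=U_i^*(S_0\cdots S_i)'$ in regime $i$. These matrices are independent and Haar, they are independent of $f$, and $U_tf_t=U_i^*\zeta_t$. Reveal $\zeta$, the $U_i^*$ and $e$, which together determine the panel.

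In regime $i$, we have $\alpha'f_t=\|\alpha\|v_i'\zeta_t$, where $v_0$ is uniform on the sphere and $v_i=S_i'v_{i-1}$. Let $\widetilde v$ be an independent copy of $v$ given $\zeta$. Then $\mathbb E_0(\mathcal L^2|\zeta)=\mathbb E(e^X|\zeta)$, where
$$X=\frac{\mathcal E_T}{d+1}\sum_iv_i'G_i\widetilde v_i,\qquad G_i=\frac{d+1}T\sum_{t\in\text{regime }i}\zeta_t\zeta_t'.$$

We need two facts about $\zeta$. First, the entries of $G_i-I_r$ are quadratic polynomials in Gaussian variables with $L^2$ norm $O(T^{-c})$. Their higher norms are of the same order, so $\max_i\|G_i-I_r\|\to_p0$. Second, the Kullback–Leibler divergence of the law of $(\zeta_{D_i-1})_i$ from the product of its marginals is $O(d\rho^{T/d})=o(1)$. For statements in probability or in distribution, we may therefore treat the $\omega_i$ as i.i.d. uniform.

*An exponential bound.* Let $F_i$ be matrices determined by $\zeta$, with $\|F_i\|\le F$. Put $P_0=0$, $H_d=F_d$ and $H_i=F_i+P_{i+1}H_{i+1}P_{i+1}$. Then
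$$\sum_iv_i'F_i\widetilde v_i=\sum_i\big(v_i'H_i\widetilde v_i-v_{i-1}'P_iH_iP_i\widetilde v_{i-1}\big).$$
Since $\mathbb E(S_i|\zeta)=P_i$, the terms on the right are martingale differences given $\zeta$. They are bounded by $2F\vartheta_i$, where
$$\vartheta_i=1+\sum_{k>i}\ \prod_{l=i+1}^{k-1}(\omega_l'\omega_{l+1})^2 .$$
Applying Hoeffding's lemma term by term gives, for every real $x$,
$$\mathbb E\Big[\exp\Big(x\sum_iv_i'F_i\widetilde v_i\Big)\Big|\,\zeta\Big]\le\exp\Big(2x^2F^2\sum_i\vartheta_i^2\Big).\tag{A.5}$$

For i.i.d. uniform axes, the variables $(\omega_l'\omega_{l+1})^2$ are i.i.d. in $[0,1]$ with mean $1/r\le1/2$. By the ergodic theorem, the event
$$G=\Big\{\sum_i\vartheta_i^2\le Cd,\ \max_i\|G_i\|\le2\Big\}$$
has probability tending to one for a suitable $C$. Taking $F_i=G_i$ in (A.5) shows that $\mathbb E(e^{2X}1_G)$ is bounded. Taking $F_i=G_i-I_r$ shows that
$$X=\frac{\mathcal E_T}{d+1}\sum_iq_i+o_p(1),\qquad q_i=v_i'\widetilde v_i .$$

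*The limit of $X$.* With i.i.d. uniform axes, $(q_i)$ is a stationary Markov chain by rotation invariance. It satisfies $\mathbb Eq_i=0$, $\mathbb Eq_i^2=1/r$ and $\mathbb E(q_i|q_{i-1})=q_{i-1}/r$. Its long-run variance is therefore $(r+1)/(r(r-1))=2\kappa_3$.

All its transition laws dominate a common nonzero measure. For $r=2$, with probability $1/2$ exactly one of the two vectors is reflected in a uniform axis, and the angle between them becomes uniform. For $r\ge3$, put $x=\omega_i'v_{i-1}$ and $\widetilde x=\omega_i'\widetilde v_{i-1}$. Then
$$q_i=x\widetilde x+\sqrt{(1-x^2)(1-\widetilde x^2)}\,\chi,$$
where $\chi$ is independent of $(x,\widetilde x)$ and has a positive continuous density on $(-1,1)$. The event $|x|,|\widetilde x|\le1/4$ has probability bounded below, since some unit vector is orthogonal to both $v_{i-1}$ and $\widetilde v_{i-1}$. On this event, $q_i$ has a density bounded below on $[-1/4,1/4]$.

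Such a chain is uniformly ergodic, and its bounded functions obey the central limit theorem with their long-run variance (Meyn and Tweedie, 2009, Chapters 16 and 17). Hence $X\to_d\mathcal N(0,2\lambda^2\kappa_3)$. By uniform integrability,
$$\mathbb E_0(\mathcal L^21_G)=\mathbb E(e^X1_G)\to e^{\lambda^2\kappa_3}.$$
This is condition (ii). ∎

#### A.2.5 Proof of Theorem 3

Put $\eta=T^{-\tau/2}\sqrt{\log T}$, so that $d_*=1+d\eta$.

*Part (a).* With probability tending to one, $|f_t-f_{t-1}|+\|\overline e_t\|\le C\eta$ for all $t$. Call a date *informative* if $\|\widehat f_t\|>C_1\eta$, where $C_1$ is a sufficiently large constant.

Set $\iota_t=0$ at the other dates, and $\iota_t=1$ at the first informative date. For successive informative dates $t'<t$, set $\iota_t=\iota_{t'}$ if $t=t'+1$, and $\iota_t=\iota_{t'}\,\mathrm{sgn}(\widehat f_t'\widehat f_{t'})$ otherwise.

In the first case, $f_t$ and $f_{t'}$ have the same sign. In the second case, $\widehat f_t'\widehat f_{t'}$ has the sign of $f_tf_{t'}$ unless a break $D$ lies in $(t',t]$. For such a break, $D$ or $D-1$ is not informative, so $|f_D|\le C\eta$. Each break has this property with probability $O(\eta)$. Along the informative dates, $\iota_t\,\mathrm{sgn}(f_t)$ therefore changes $O_p(d_*)$ times.

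Choose $J\le d$ with $d_*=o(J)$ and $J=o(\mathcal E_T^2)$, and divide the sample into $J$ nearly equal stretches. Regress $y_{t+1}$ on a constant and on $\iota_t$ times each stretch indicator. Apply the $F$ test to the latter regressors. It is exact, because $u$ is Gaussian and independent of the panel.

In all but $o_p(J)$ stretches, there is no sign change and $\sum|f_t|\ge T/(2J)$, so that $|\sum\iota_tf_t|\ge T/(3J)$. The sample mean of $f_t$ is $o_p(1)$. The noncentrality is thus at least $c\mathcal E_T$ with probability tending to one. There are at most $J=o(T)$ restrictions and $\mathcal E_T/\sqrt J\to\infty$, so the power tends to one.

*Part (b).* Divide the sample into $d$ nearly equal stretches. Start $U_t\in\{-1,1\}$ at a fair sign. Independently in each stretch, with probability $1/2$, reverse the sign at a uniform date in the middle third. These loadings satisfy Assumptions 3 and 4. Reveal $\zeta_t=U_tf_t$.

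A reversal at $t$ multiplies the density of $\zeta$ by
$$\ell_t=\exp\{-2\rho\zeta_t\zeta_{t-1}/(1-\rho^2)\}.$$
Given $\zeta$, the initial sign and the reversals are therefore independent. The initial sign is fair, and the odds of a reversal in stretch $i$ equal the average $\overline\ell_i$ of $\ell_t$ over its middle third.

We bound $\overline\ell_i$ from below when there is no reversal. For a small $c_1>0$, let
$$X_t=\ell_t\,1\{|\zeta_t|,|\zeta_{t-1}|\le c_1\eta\}.$$
Then $X_t\le T^{2c_1^2}$. A change of measure gives $\mathbb EX_t=\mathbb P(|f_t|,|f_{t-1}|\le c_1\eta)\ge c\eta$. For $h\ge1$,
$$\mathbb P(|f_t|,|f_{t+h}|\le c_1\eta)\le C\eta^2\big(1+\sqrt{T^\tau/h}\big).$$
Use this bound for $h\le T^\tau\log^2T$, and mixing for larger $h$. The average of the $X_t$ then has variance at most $C\eta^2T^{4c_1^2-c_0}\log^2T=o(\eta^2)$. Hence $\overline\ell_i\ge c\eta$ with probability tending to one.

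Represent the posterior in each stretch as follows. Draw a candidate date with probabilities proportional to $\ell_t$. Declare the stretch *ambiguous* with probability $2\min(1,\overline\ell_i)/(1+\overline\ell_i)$. In an ambiguous stretch, a fair coin decides whether the sign reverses at the candidate date. In any other stretch, it reverses there exactly when $\overline\ell_i>1$.

Reveal the candidate dates and the ambiguous stretches. The mean of $y$ is now known up to independent fair signs on the segments between ambiguous dates. If $\mathcal E^{(k)}$ denotes the sum of $\alpha^2\zeta_t^2$ over segment $k$, the conditional second moment of the likelihood ratio is
$$\prod_k\cosh\mathcal E^{(k)}\le\exp\Big(\tfrac12\sum_k(\mathcal E^{(k)})^2\Big).$$

Each stretch is ambiguous with probability at least $c\eta$. By the divergence bound used in Theorem 2(c), these events may be treated as independent. The number of pairs of stretches with no ambiguous stretch strictly between them is then $O_p(d\min(d,1/\eta))$. With probability tending to one, the sum of $\zeta_t^2$ is at most $2T/d$ in every stretch. It follows that
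$$\sum_k(\mathcal E^{(k)})^2=O_p(\mathcal E_T^2/d_*)=o_p(1).$$
The revealed variables have the same law under both hypotheses. The total variation distance between the two mixtures therefore tends to zero, which proves (b). ∎
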